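\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{times,amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{fact}[thm]{Fact}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
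\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\hX}{\hat{\mathbf{X}}}
\newcommand{\hV}{\hat{\mathbf{V}}}
\newcommand{\hE}{\hat{\mathbf{E}}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cSb}{\bar{\mathcal{S}}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathrm{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Geo}{\textsf{GeoNMF}}

\begin{document}
\title{On Whitening and the Consistency of GeoNMF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mao, Sarkar and Chakrabarti showed that their algorithm \Geo{} consistently
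estimates a mixed membership stochastic blockmodel with a diagonal interaction
matrix. Their proof, like later proofs for related pure-node algorithms, rests
on comparing sample eigenvectors with population eigenvectors. We give a short
proof that makes no such comparison. It uses (a) a one-line whitening identity,
which shows that the embedding of \Geo{} is nearly a rotation of the true
factor, and (b) an elementary fact about two probability vectors, which locates
the pure nodes. The only results quoted are the inequalities of Bernstein,
Hoeffding and Weyl. The algorithm is unchanged, and the error bounds improve in
their dependence on both the number of communities and the strength of the
weakest one.
\end{abstract}

\section{Introduction}
A node of a network often takes part in several communities at once. The mixed
membership stochastic blockmodel (MMSB)~\cite{airoldi} describes this by giving
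node $i\in[n]$ a probability vector $\btheta_i$ over $K$ communities. With these
vectors as the rows of $\bTheta$, the graph is generated by
\begin{align*}
\btheta_i&\sim\mathrm{Dirichlet}(\balpha), &
\bP&=\rho\,\bTheta\bB\bTheta^T, &
\bA_{ij}=\bA_{ji}&\sim\mathrm{Bernoulli}(\bP_{ij}),
\end{align*}
where the entries $\bA_{ij}$, $i\le j$, are independent given $\bTheta$, and
$\rho\in(0,1]$. Node $i$ is \emph{pure} if $\btheta_i$ is a standard basis
vector $\be_a$.

Mao, Sarkar and Chakrabarti~\cite{msc} study the case
$\balpha=(\alpha_0/K,\dots,\alpha_0/K)$ and $\bB=\diag(\beta_1,\dots,\beta_K)$,
with $\max_a\beta_a=1$ and $\beta:=\min_a\beta_a>0$. Here $\bP=\bW\bW^T$ for the
nonnegative matrix $\bW=\sqrt\rho\,\bTheta\bB^{1/2}$. Their main result is that
a spectral algorithm, \Geo{}, recovers $\bTheta$, $\bB$ and $\rho$ from $\bA$ at
explicit rates~\cite[Theorems 4.2 and 4.5--4.7]{msc}.\footnote{Numbered
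statements of \cite{msc} refer to its arXiv version, which writes
$\beta_{\min}$ for $\beta$.} How much spectral theory does this result need?

\subsection{Prior work}
Three lines of work bear on this question.

\smallskip\noindent
{\bf Pure-node algorithms:}
The proof in \cite{msc}, the only one we know for \Geo{}, reaches its row-wise
bound through ten auxiliary lemmas. It aligns eigenvectors by the Davis--Kahan
theorem, then aligns the eigenvalue matrices, and then their square roots. Panov,
Slavnov and Ushakov~\cite{panov} obtain the same rate in $n$ and $\rho$ for a
different algorithm and any full-rank $\bB$. They also use Davis--Kahan and
perturb the eigenvalue matrix, and they quote a robustness theorem for
successive projections to find the pure nodes. Jin, Ke and Luo~\cite{jin} and
Mao, Sarkar and Chakrabarti~\cite{msc2} analyze other algorithms through sharp
row-wise eigenvector bounds. These require finer arguments, and they cover more
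general models and sparser graphs than we do.

\smallskip\noindent
{\bf Out-of-sample embeddings:}
Before degree normalization, the embedding of \Geo{} is the least-squares
out-of-sample embedding of Tang, Park and Priebe~\cite{tang}. Levin et
al.~\cite{levin} simplified its analysis for random dot product graphs. Their
proof starts from a known row-wise bound for the in-sample embedding, and adds a
perturbation theorem for linear systems.

\smallskip\noindent
{\bf Whitening in moment methods:}
A matrix that whitens an empirical second moment nearly whitens the true one.
This is a standard step in the analysis of tensor methods, used by Hsu and
Kakade~\cite{hsu} for Gaussian mixtures and by Anandkumar et
al.~\cite[Appendix C.2]{anandkumar} for MMSB. Our Lemma~\ref{lem:white} is a
form of that observation, and we claim no novelty for it. Our point is that it
can replace all the eigenvector perturbation theory in the analysis of \Geo{}.

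\subsection{Problem Statement and Contributions}
A consistency proof for \Geo{} has to settle two problems.

{\bf Problem 1:} {\sl Why is every embedded node close to its row of $\bW$, up
to one common rotation?}

{\bf Problem 2:} {\sl Why do the longest normalized rows form $K$ tight clusters
of nearly pure nodes?}

\smallskip\noindent
{\bf A rotation without population eigenvectors:}
Apart from centered noise, \Geo{} multiplies each row of $\bW$ by the same
$K\times K$ matrix. We compute the Gram matrix of this multiplier exactly and
find that it is nearly the identity. The noise is handled by sample splitting,
just as in \cite{msc}, where the device is credited to
\cite{mcsherry,chaudhuri}.

\smallskip\noindent
{\bf Selection and clustering in one step:}
It is shown in \cite{msc} that a normalized row has squared norm at most
$\max_a\theta_{ia}$. We write this squared norm as the inner product of two
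probability vectors and apply that inequality to both. This gives purity, the
location of the clusters and the estimate of $\bB$ together.

\smallskip\noindent
{\bf Stronger guarantees:}
We recover all the error bounds of \cite{msc} with smaller powers of $K$ and
$1/\beta$ (Table~\ref{tab:rates}), and the membership bound holds for each node
separately. Remark~\ref{rem:compare} compares the hypotheses. The appendix
contains the complete proofs.

\section{Whitening and Purity}
Each problem is answered by one deterministic lemma. Vectors are rows,
$\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the positive
semidefinite order.

\begin{lem}[Whitening]\label{lem:white}
Let $\bM\in\R^{m\times m}$ be symmetric, and let $\bW,\bH\in\R^{m\times K}$ with
$\bH^T\bM\bH=\bI$. Then some orthogonal $\bO\in\R^{K\times K}$ satisfies
\[
\|\bW^T\bH-\bO\|\le\|\bH\|^2\,\|\bM-\bW\bW^T\|.
\]
\end{lem}

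The second lemma says that if independent draws from two distributions usually
agree, then both distributions are concentrated on the same point.

\begin{lem}[Purity]\label{lem:pure}
Let $\btheta,\bpi$ be probability vectors, and define $\by$ by
$y_b=\sqrt{\theta_b\pi_b}$. Then $\|\by\|\le1$. If $\|\by\|^2\ge1-t$ with
$t<1/3$, then for some index $a$,
\[
\theta_a\ge1-t,\qquad \pi_a\ge1-t,\qquad \|\by-\be_a\|\le\sqrt2\,t.
\]
\end{lem}

\section{Inference for MMSB with GeoNMF}
Algorithm~\ref{alg} restates the method of \cite{msc}. It splits the nodes into
halves $\cS$ and $\cSb$, which we indicate by subscripts $1$ and $2$. Thus
$\bA_1=\bA(\cS,\cS)$, $\bA_{21}=\bA(\cSb,\cS)$, $\bW_1=\bW(\cS,:)$, and so on. A
subscript $p$ keeps the rows in the selected set $\cS_p$. We treat the half
$\cSb$; exchanging the halves treats $\cS$.

\begin{algorithm}[!htbp]
\caption{\Geo{} \cite{msc}, for the half $\cSb$}\label{alg}
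\begin{algorithmic}[1]
\REQUIRE $\bA$, $K$, and a threshold $\epsilon_0$
\ENSURE $\hat\bTheta_2$, $\hat\bB=\diag(\hat\beta_1,\dots,\hat\beta_K)$,
$\hat\rho$
\STATE Choose a random set $\cS$ of $n/2$ nodes, with complement $\cSb$.
\STATE Let $\hV_1$ and $\hE_1$ hold the top $K$ orthonormal eigenvectors and
eigenvalues of $\bA_1$. Let the diagonal matrices $\bD_{21}$ and $\bD_2$ hold
the row sums of $\bA_{21}$ and $\bA(\cSb,\cSb)$.
\STATE Set $\bZ=\bA_{21}\hV_1\hE_1^{-1/2}$ and $\hX=\bD_{21}^{-1/2}\bZ$, with
rows $\bz_i$ and $\hX_i$.
\STATE Set $\cF=\{i\in\cSb:\|\hX_i\|\ge(1-\epsilon_0)\max_j\|\hX_j\|\}$ and
$\tau=\sqrt{\frac{K}{4n}\,
\frac{\min_{i\in\cF}\bD_2(i,i)}{\max_{i\in\cF}\bD_2(i,i)}}$.
\STATE Start with $\cS_p=\emptyset$. While $\cF$ has unmarked nodes, add a
random one, $s$, to $\cS_p$ and mark all $i\in\cF$ with
$\|\hX_i-\hX_s\|\le\tau$.
\STATE Set $\hat\bTheta_2=\bZ\bZ_p^{-1}$ and
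$\hat\rho\hat\beta_a=\|\bZ_p(a,:)\|^2$, normalized so that
$\max_a\hat\beta_a=1$.
\end{algorithmic}
\end{algorithm}

In \cite{msc} the estimate $\hat\bTheta_2$ is written as
$\bD_{21}^{1/2}\hX\hX_p^{-1}\bD_{21}^{-1/2}(\cS_p,\cS_p)$. The degrees cancel,
leaving the formula in step~6.

To see where Lemma~\ref{lem:white} enters, let $\bH=\hV_1\hE_1^{-1/2}$, so that
$\bH^T\bA_1\bH=\bI$. Write $\bw_i$ and $\bxi_i$ for the rows of $\bW$ and
$\bA_{21}-\bP_{21}$. Since $\bP_{21}=\bW_2\bW_1^T$,
\begin{equation}\label{eq:split}
\bz_i=\bw_i(\bW_1^T\bH)+\bxi_i\bH .
\end{equation}
The lemma makes $\bW_1^T\bH$ nearly orthogonal. The last term is small because
$\bxi_i$ is independent of $\bH$ given $\bTheta$.

For Lemma~\ref{lem:pure}, let $\mu=n/(2K)$ be the average size of a community
within a half, and define
\[
d_i=\rho\mu\sum_b\theta_{ib}\beta_b\in[\beta\rho\mu,\rho\mu],\qquad
\pi_{ia}=\frac{\theta_{ia}\beta_a}{\sum_b\theta_{ib}\beta_b},\qquad
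\by_i=\sqrt{\mu/d_i}\;\bw_i .
\]
If the communities were exactly balanced, $d_i$ would be the expected degree of
$i$ into a half, and $\pi_{ia}$ the share of it due to community $a$. So $\by_i$
is an idealized version of $\sqrt\mu\,\hX_i$. Its entries are
$y_{ia}=\sqrt{\theta_{ia}\pi_{ia}}$, as the lemma requires.

\section{Analysis}
We follow the algorithm from the embedding to the estimates, conditionally on
the split. As in \cite{msc}, $\alpha_0$ is a constant, while $K$, $\beta$ and
$\rho$ may vary with $n$. The constants in $O(\cdot)$, a large constant $C$ and
a small constant $c>0$ depend only on $\alpha_0$. Put
\[
\gamma=\sqrt{\frac{K\log n}{\beta^2\rho n}},\qquad
\epsilon=C\,\frac{K\gamma}{\sqrt\rho}
=C\,\frac{K^{3/2}\sqrt{\log n}}{\beta\rho\sqrt n}.
\]

The model of \cite{msc} has both Dirichlet rows and pure nodes. For $K\ge2$ a
Dirichlet draw is almost surely not pure, so the pure nodes must be planted, as
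is made explicit in \cite{msc2}. We take the rows of $\bTheta$ to be
independent, each either a Dirichlet draw or a fixed pure node. Within each
half, the numbers of planted nodes of any two communities may differ by at most
$\sqrt{\mu\log n}$. This allows, for example, none at all or one per community.

All the probability in the proof is contained in one lemma.

\begin{lem}\label{lem:event}
Let $\gamma\le c$ and $\lambda=\beta\rho\mu/(2+2\alpha_0)$. With probability
$1-O(K/n^3)$:
\begin{enumerate}
\item[(i)] for every node $i$ and each half $\cT$, both
$\sum_{j\in\cT}\bP_{ij}$ and $\sum_{j\in\cT}\bA_{ij}$ are $(1+O(\gamma))d_i$;
\item[(ii)] $\|\bA_1-\bP_1\|=O(\gamma\lambda)$ and $\hE_1\succeq\lambda\bI$;
\item[(iii)] $\|\bxi_i\hV_1\|\le\sqrt{2K\log n}$ for every $i\in\cSb$.
\end{enumerate}
\end{lem}

The statements below hold deterministically on this event. They therefore hold
simultaneously with probability $1-O(K/n^3)$.

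\medskip\noindent
{\bf Accuracy of the embedding.}
Let $\cD_i=\sum_{j\in\cS}\bP_{ij}$. The population version of $\hX_i$ used in
\cite{msc} is $\bX_i=\bw_i/\sqrt{\cD_i}$.

\begin{thm}\label{thm:rows}
If $\gamma\le c$, there is an orthogonal matrix $\bO$ such that, for all
$i\in\cSb$,
\[
\|\bz_i-\bw_i\bO\|\le\epsilon\|\bw_i\|,\qquad
\|\hX_i-\bX_i\bO\|\le\epsilon\|\bX_i\|,\qquad
\|\sqrt\mu\,\hX_i-\by_i\bO\|\le\epsilon .
\]
\end{thm}

\medskip\noindent
{\bf Finding the pure nodes.}
The remaining steps need the following condition, which implies $\gamma\le c$:
\begin{equation}\label{eq:cond}
\cSb\text{ contains a pure node of each community, and}\quad
2\epsilon\le\epsilon_0\le c\sqrt{\beta/K}.
\end{equation}

\begin{lem}\label{lem:select}
Under \eqref{eq:cond}, $\cF$ contains all pure nodes of $\cSb$, and each
$i\in\cF$ has a \emph{label} $a\in[K]$ with
\[
\theta_{ia},\ \pi_{ia},\ \|\by_i\|^2\in[1-4\epsilon_0,1],\qquad
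\|\sqrt\mu\,\hX_i-\be_a\bO\|\le7\epsilon_0 .
\]
The set $\cS_p$ has exactly one node of each label, whatever choices are made in
step~5.
\end{lem}

\medskip\noindent
{\bf Accuracy of the estimates.}
Let $a'$ be the label of the $a$-th node of $\cS_p$, and let $\bPi$ be the
permutation matrix with $\bPi_{a'a}=1$.

\begin{thm}[Consistency of \Geo{}]\label{thm:main}
Under \eqref{eq:cond}, the matrices $\bZ_p$, $\hX_p$ and $\bX_p$ are invertible,
and:
\begin{enumerate}
\item[(a)] $\|\hat\btheta_i-\btheta_i\bPi\|
=O(\epsilon_0\sqrt{K/\beta})\,\|\btheta_i\|$ for every $i\in\cSb$, and hence
\[
\frac{\|\hat\bTheta_2-\bTheta_2\bPi\|_F}{\|\bTheta_2\|_F}
=O\bigl(\epsilon_0\sqrt{K/\beta}\bigr);
\]
\item[(b)] $\hat\rho\hat\beta_a=(1+O(\epsilon_0))\,\rho\beta_{a'}$ for every
$a\in[K]$;
\item[(c)] $\|\hX_p^{-1}-(\bX_p\bO)^{-1}\|_F
=O(\epsilon\sqrt K)\,\|\bX_p^{-1}\|_F$.
\end{enumerate}
\end{thm}

Part (c) is an intermediate step in \cite{msc}. It is not needed for (a) or (b)
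here, and is included so that this step is reproved as well.

\begin{table}[!htbp]
\centering
\caption{Relative errors, up to constants, in units of
$\sqrt{\log n}/(\rho\sqrt n)$. The failure probability is $O(K^2/n^2)$ in
\cite{msc} and $O(K/n^3)$ here.}\label{tab:rates}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|l}
Quantity & Statement in \cite{msc} & Bound in \cite{msc}
& Bound here ($\epsilon_0=2\epsilon$)\\ \hline\hline
Rows of $\hX$ & Theorem 4.2 & $K^2/\beta^{5/2}$ & $K^{3/2}/\beta$\\
$\hX_p^{-1}$ & Theorem 4.5 & $K^{5/2}/\beta^{5/2}$ & $K^2/\beta$\\
$\hat\bTheta_2$ & Theorem 4.6 & $K^3/\beta^3$ & $K^2/\beta^{3/2}$\\
$\hat\rho\hat\beta_a$ & Theorem 4.7 & $K^{5/2}\sqrt{\log n}/\beta^{5/2}$
& $K^{3/2}/\beta$
\end{tabular}
\end{table}

\begin{rem}[Comparison with \cite{msc}]\label{rem:compare}
The threshold $\epsilon_0$ in \cite{msc} is larger than $2\epsilon$, of order
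$K^2\sqrt{\log n}/(\beta^{5/2}\rho\sqrt n)$. With that choice, parts (a) and (b)
give $K^{5/2}/\beta^3$ and $K^2/\beta^{5/2}$ in the units of
Table~\ref{tab:rates}, which are still within the original bounds. Our
statements also spell out three conditions that the original proof uses
implicitly.

First, for fixed $K$ and $\beta$, the condition $\gamma\le c$ is the hypothesis
$\rho n=\Omega(\log n)$ with a large enough constant. In general it reads
$\beta^2\rho n\gtrsim K\log n$, whereas the lower bound on $\lambda_K(\bP)$
derived in \cite[Lemma C.7]{msc} needs $\beta^2\rho n\gtrsim K^4\log n$.

Second, $\epsilon_0\le c\sqrt{\beta/K}$ is weaker than
$\epsilon_0\ll\beta/\sqrt K$, which is used in the last display of the proof of
\cite[Lemma 4.4]{msc}. These first two conditions hold automatically, for either
threshold, whenever the original bound on $\hat\bTheta_2$ is below a small
constant.

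Third, the proofs of \cite[Lemmas 4.3 and 4.4]{msc} use pure nodes within the
half being estimated, and this cannot be avoided. Take $K=2$, $\bB=\bI$,
$\rho=1$, $\alpha_0=10$, and a single pure node in each half. The
$\mathrm{Beta}(5,5)$ law puts mass $O(t^5)$ within $t$ of its endpoints, so with
probability $1-o(1)$ no Dirichlet row has an entry above $1-n^{-1/4}$. The first
paragraph of Appendix~\ref{app:select}, which needs only one pure node in
$\cSb$, then gives $|\cF|=1$ for either threshold. So $\bZ_p$ is not square.
\end{rem}

\section{Conclusions}
The consistency of \Geo{} does not require an analysis of how close the sample
eigenvectors are to the population ones. The proof uses three properties of
$\bH=\hV_1\hE_1^{-1/2}$: it whitens $\bA_1$, it has small norm, and it is
independent of $\bA_{21}$ given $\bTheta$. These give the row-wise bound.
Lemma~\ref{lem:pure} then finds the pure nodes, and inverting a matrix close to
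the identity gives the memberships.

\begin{thebibliography}{99}
\bibitem{airoldi} E.~M. Airoldi, D.~M. Blei, S.~E. Fienberg, and E.~P. Xing.
Mixed membership stochastic blockmodels. \emph{Journal of Machine Learning
Research}, 9:1981--2014, 2008.

\bibitem{anandkumar} A.~Anandkumar, R.~Ge, D.~Hsu, and S.~M. Kakade. A tensor
approach to learning mixed membership community models. \emph{Journal of Machine
Learning Research}, 15:2239--2312, 2014. arXiv:1302.2684.

\bibitem{chaudhuri} K.~Chaudhuri, F.~Chung, and A.~Tsiatas. Spectral clustering
of graphs with general degrees in the extended planted partition model. In
\emph{COLT}, 2012.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{Journal of the American Statistical Association},
58:13--30, 1963.

\bibitem{hsu} D.~Hsu and S.~M. Kakade. Learning mixtures of spherical Gaussians:
moment methods and spectral decompositions. In \emph{ITCS}, 2013.
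arXiv:1206.5766.

\bibitem{jin} J.~Jin, Z.~T. Ke, and S.~Luo. Mixed membership estimation for
social networks. arXiv:1708.07852.

\bibitem{levin} K.~Levin, F.~Roosta-Khorasani, M.~W. Mahoney, and C.~E. Priebe.
Out-of-sample extension of graph adjacency spectral embedding. In \emph{ICML},
2018. arXiv:1802.06307.

\bibitem{msc} X.~Mao, P.~Sarkar, and D.~Chakrabarti. On mixed memberships and
symmetric nonnegative matrix factorizations. In \emph{ICML}, pages 2324--2333,
2017. arXiv:1607.00084.

\bibitem{msc2} X.~Mao, P.~Sarkar, and D.~Chakrabarti. Estimating mixed
memberships with sharp eigenvector deviations. \emph{Journal of the American
Statistical Association}, 116, 2021. arXiv:1709.00407.

\bibitem{mcsherry} F.~McSherry. Spectral partitioning of random graphs. In
\emph{FOCS}, pages 529--537, 2001.

\bibitem{oliveira} R.~I. Oliveira. Concentration of the adjacency matrix and of
the Laplacian in random graphs with independent edges. arXiv:0911.0600, 2009.

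\bibitem{panov} M.~Panov, K.~Slavnov, and R.~Ushakov. Consistent estimation of
mixed memberships with successive projections. arXiv:1707.01350, 2017.

\bibitem{tang} M.~Tang, Y.~Park, and C.~E. Priebe. Out-of-sample extension for
latent position graphs. arXiv:1305.4893, 2013.

\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.
\end{thebibliography}

\section*{Appendix}
\appendix

\section{Whitening and purity}

\begin{proof}[Proof of Lemma~\ref{lem:white}]
The square matrix $\bG=\bW^T\bH$ satisfies
\[
\bI-\bG^T\bG=\bH^T(\bM-\bW\bW^T)\bH .
\]
So each singular value $\sigma$ of $\bG$ has
$|1-\sigma|\le|1-\sigma^2|\le\|\bH\|^2\|\bM-\bW\bW^T\|$. To obtain $\bO$,
replace the singular values by $1$ in a singular value decomposition of $\bG$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pure}]
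The number $\|\by\|^2=\sum_b\theta_b\pi_b$ is a weighted average of the
$\theta_b$, and also of the $\pi_b$. So it is at most $1$, and if it is at least
$1-t$, then $\theta_a\ge1-t$ and $\pi_k\ge1-t$ for some $a$ and $k$. If
$a\ne k$, then $\|\by\|^2\le\pi_a+(1-\theta_a)\le2t<1-t$, a contradiction. Hence
$a=k$ and $y_a\ge1-t$. Also
$\sum_{b\ne a}y_b^2\le(1-\theta_a)(1-\pi_a)\le t^2$, so
$\|\by-\be_a\|^2\le2t^2$.
\end{proof}

\section{Concentration of the embedding}

We use two standard tail bounds.

\begin{fact}[Bernstein {\cite[Theorem 1.4]{tropp}}]\label{fact:bern}
Let $\bM_j$ be finitely many independent symmetric $k\times k$ random matrices
with $\|\bM_j-\E\bM_j\|\le1$ and $\|\sum_j\E\bM_j^2\|\le v$. Then
$\|\sum_j(\bM_j-\E\bM_j)\|$ exceeds $t$ with probability at most
$2k\exp\bigl(-\frac{t^2/2}{v+t/3}\bigr)$. In particular, if $v\ge\log n$, it
exceeds $5\sqrt{v\log n}$ with probability at most $2k/n^4$.
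\end{fact}

\begin{fact}[Hoeffding {\cite[Theorem 2]{hoeffding}}]\label{fact:hoef}
If $\zeta_j\in[0,1]$ are independent and $\bx$ is a fixed unit vector, then
$|\sum_jx_j(\zeta_j-\E\zeta_j)|$ exceeds $t$ with probability at most
$2e^{-2t^2}$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
By the definition of $\gamma$,
\begin{equation}\label{eq:log}
\log n=2\gamma^2\beta^2\rho\mu .
\end{equation}
So every $v\ge\beta^2\rho\mu$ satisfies $v\ge\log n$ and
$\sqrt{v\log n}=O(\gamma v)$.

\smallskip\noindent
(i) If $\cT$ has $r_a$ planted nodes of community $a$, then
\[
\E\sum_{j\in\cT}\theta_{ja}=\mu+r_a-\frac1K\sum_br_b=(1+O(\gamma))\mu .
\]
Fact~\ref{fact:bern} with $k=1$ and $v=2\mu$ gives
$\sum_{j\in\cT}\theta_{ja}=(1+O(\gamma))\mu$. Therefore
$\sum_{j\in\cT}\bP_{ij}=\rho\sum_a\theta_{ia}\beta_a\sum_{j\in\cT}\theta_{ja}
=(1+O(\gamma))d_i$. Given such a $\bTheta$, the same fact with $v=2d_i$ gives
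the claim for $\sum_{j\in\cT}\bA_{ij}$.

\smallskip\noindent
(ii) Given such a $\bTheta$, write $\bA_1$ as a sum of independent matrices, one
for each possible edge, as in \cite{oliveira}. Their expected squares add up to
the diagonal matrix of expected degrees, which are at most $2\rho\mu$ by (i). So
Fact~\ref{fact:bern} and \eqref{eq:log} give
\[
\|\bA_1-\bP_1\|\le5\sqrt{2\rho\mu\log n}=10\gamma\beta\rho\mu
=O(\gamma\lambda).
\]
Next let $\bM_j=\btheta_j^T\btheta_j$ for $j\in\cS$. By $\|\btheta_j\|\le1$ and
Jensen's inequality,
$0\preceq\bM_j^2\preceq\bM_j\preceq\diag(\btheta_j)\preceq\bI$. Moreover
$\E\bM_j\succeq\E\diag(\btheta_j)/(1+\alpha_0)$. This is clear for a pure node,
and for a Dirichlet row it follows from
$\E\bM_j=(\diag(\balpha)+\balpha^T\balpha)/(\alpha_0(1+\alpha_0))$. Hence
Fact~\ref{fact:bern} with $v=2\mu$ gives
\[
\bTheta_1^T\bTheta_1=\sum_{j\in\cS}\bM_j
\succeq\Bigl(\frac1{1+\alpha_0}-O(\gamma)\Bigr)\mu\bI,
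\qquad\text{so}\qquad
\bW_1^T\bW_1\succeq(2-O(\gamma))\lambda\bI .
\]
Thus $\bP_1=\bW_1\bW_1^T$ has $K$ eigenvalues of at least
$(2-O(\gamma))\lambda$, and the others are zero. By Weyl's inequality, the
ordered eigenvalues of $\bA_1$ and $\bP_1$ differ by at most $\|\bA_1-\bP_1\|$.
So the top $K$ eigenvalues of $\bA_1$, whether ranked by value or by magnitude,
are at least $\lambda$.

\smallskip\noindent
(iii) Given $\bTheta$ and $\bA_1$, the columns of $\hV_1$ are fixed unit
vectors, and the entries of $\bA_{21}$ are independent with means $\bP_{21}$.
Apply Fact~\ref{fact:hoef} with $t=\sqrt{2\log n}$ to each of the $K$
coordinates of $\bxi_i\hV_1$.

\smallskip
Summed over all nodes and communities, the failure probabilities are
$O(K/n^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rows}]
By (ii), $\|\bH\|^2\le1/\lambda$. So Lemma~\ref{lem:white} with $\bM=\bA_1$
gives an orthogonal $\bO$ with $\|\bW_1^T\bH-\bO\|=O(\gamma)$. By
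\eqref{eq:split} and (iii),
\[
\|\bz_i-\bw_i\bO\|\le O(\gamma)\|\bw_i\|+\sqrt{2K\log n/\lambda}
=O(K\gamma/\sqrt\rho)\,\|\bw_i\| ,
\]
where the last step uses \eqref{eq:log} and
$\|\bw_i\|^2\ge\rho\beta\|\btheta_i\|^2\ge\rho\beta/K$. This is the first claim.
A bound of the same order holds if $\bz_i$ is multiplied by a scalar
$1+O(\gamma)$. By (i), $\sqrt{\cD_i/\bD_{21}(i,i)}$ and
$\sqrt{d_i/\bD_{21}(i,i)}$ are such scalars. Multiplying the two resulting
bounds by $1/\sqrt{\cD_i}$ and $\sqrt{\mu/d_i}$ respectively gives the other two
claims, since $\|\by_i\|\le1$.
\end{proof}

\section{Correctness of the selected nodes}\label{app:select}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Write $\hat\by_i=\sqrt\mu\,\hX_i$. Every $\by_i$ has norm at most $1$, and
$\by_i=\be_a$ for a pure node of community $a$. By Theorem~\ref{thm:rows},
$\max_j\|\hat\by_j\|\in[1-\epsilon,1+\epsilon]$. A pure node has
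$\|\hat\by_i\|\ge1-\epsilon\ge(1-\epsilon_0)(1+\epsilon)$, so it lies in $\cF$.
Conversely, each $i\in\cF$ has
\[
\|\by_i\|\ge(1-\epsilon_0)(1-\epsilon)-\epsilon\ge1-2\epsilon_0 .
\]
Lemma~\ref{lem:pure} with $t=4\epsilon_0$ supplies the label $a$, and
$\|\hat\by_i-\be_a\bO\|\le\epsilon+4\sqrt2\,\epsilon_0\le7\epsilon_0$.

By Lemma~\ref{lem:event}(i), the ratio of degrees in $\tau$ lies in
$[\beta/2,1]$, so $\sqrt\beta/4\le\sqrt\mu\,\tau\le1/\sqrt8$. For $i,j\in\cF$
and $c\le1/56$ it follows that
\[
\|\hat\by_i-\hat\by_j\|\
\begin{cases}
\le14\epsilon_0\le\sqrt\mu\,\tau&\text{if the labels agree,}\\
\ge\sqrt2-14\epsilon_0>\sqrt\mu\,\tau&\text{if they differ.}
\end{cases}
\]
So each round of step~5 marks exactly the nodes of one label. All $K$ labels
occur, because $\cF$ contains a pure node of each community.
\end{proof}

\section{Consistency of the estimates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
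Rename the communities, permuting the rows of $\bO$ accordingly, so that
$\bPi=\bI$.

\smallskip\noindent
(a) Let $\bU=\bZ\bO^T(\rho\bB)^{-1/2}$, with rows $\bu_i$. Since
$\btheta_i=\bw_i(\rho\bB)^{-1/2}$ and $\|\bw_i\|\le\sqrt\rho\,\|\btheta_i\|$,
Theorem~\ref{thm:rows} gives
\[
\|\bu_i-\btheta_i\|\le\epsilon\|\btheta_i\|/\sqrt\beta .
\]
The selected node $s$ with label $a$ has
$\|\btheta_s-\be_a\|\le2(1-\theta_{sa})\le8\epsilon_0$, and so
$\|\bu_s-\be_a\|\le9\epsilon_0/\sqrt\beta$. Hence
$\|\bU_p-\bI\|\le\delta:=9\epsilon_0\sqrt{K/\beta}\le1/2$. Thus $\bU_p$ and
$\bZ_p$ are invertible, and $\|\bU_p^{-1}\|\le2$. As
$\hat\bTheta_2=\bZ\bZ_p^{-1}=\bU\bU_p^{-1}$,
\[
\|\hat\btheta_i-\btheta_i\|
=\bigl\|\bigl(\bu_i-\btheta_i+\btheta_i(\bI-\bU_p)\bigr)\bU_p^{-1}\bigr\|
\le4\delta\|\btheta_i\| .
\]
Squaring and summing over $i$ gives the Frobenius bound.

\smallskip\noindent
(b) For the same node $s$,
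$\hat\rho\hat\beta_a=\|\bz_s\|^2=(1+O(\epsilon))\|\bw_s\|^2$. By the definitions
of $\by_s$ and $\pi_{sa}$, and Lemma~\ref{lem:select},
\[
\|\bw_s\|^2=\frac{d_s}{\mu}\,\|\by_s\|^2
=\rho\beta_a\,\frac{\theta_{sa}}{\pi_{sa}}\,\|\by_s\|^2
=(1+O(\epsilon_0))\,\rho\beta_a .
\]

\smallskip\noindent
(c) By Lemma~\ref{lem:select},
$\|\sqrt\mu\,\hX_p-\bO\|\le7\epsilon_0\sqrt K\le1/2$, so $\hX_p$ is invertible
and $\|\hX_p^{-1}\|\le2\sqrt\mu$. By Lemma~\ref{lem:event}(i),
$\|\bX_i\|\le2\|\by_i\|/\sqrt\mu\le2/\sqrt\mu$. Theorem~\ref{thm:rows} then
shows that $\bR=(\hX_p-\bX_p\bO)\hX_p^{-1}$ has $\|\bR\|\le4\epsilon\sqrt K<1$.
So $\bX_p\bO=(\bI-\bR)\hX_p$ is invertible, and
$(\bX_p\bO)^{-1}-\hX_p^{-1}=(\bX_p\bO)^{-1}\bR$ has Frobenius norm at most
$4\epsilon\sqrt K\,\|\bX_p^{-1}\|_F$.
\end{proof}

\end{document}
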